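# A Geometric Law for Multi-Criteria Tree-Based Data Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based filters curate a corpus by sending a few documents from a hierarchical clustering to a large language model (LLM). If the tree can be cut into $K$ nearly pure clusters, TBDFiltering reaches accuracy $\varepsilon$ on one quality score with $\tilde O(K/\varepsilon^2)$ queries. We study any fixed number of scores and output piles. The average score vector of each pile must lie in its own convex region, the regions are disjoint, and errors are weighted by pile size.

We define a *repair modulus* $\omega$ of the regions, in one version for adaptive queries and one for a uniform sample. On every tree, and without knowledge of $K$, $n\ge K$ queries give error $\tilde O(\omega(\sqrt{K/n})+n^{-1/2})$. For large $K$ and $n\le K^2$, this is worst-case optimal up to logarithms whenever the regions lie in the interior of the range of scores. It is also optimal for standard threshold criteria.

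For small $\varepsilon$ and $K\ge1/\varepsilon$, we obtain the following costs up to logarithms. One score costs $K/\varepsilon$ adaptive queries but $K/\varepsilon^{4/3}$ uniform ones. Two balls cost $K/\varepsilon^{4/3}$ and $K/\varepsilon^{8/5}$. One extra threshold on the kept data raises both costs to $K/\varepsilon^2$. Every adaptive exponent in $[1,2]$ occurs, but interior polytopes admit only $1$ and $2$.

## 1 Introduction

An LLM can judge whether a document is worth training on, but it cannot affordably read a whole web corpus. Its judgments must therefore be extended from a sample. Classifier-based filters label a sample in advance and fit a student model (Penedo et al., 2024). TBDFiltering (Busa-Fekete et al., 2026) queries adaptively along a hierarchical clustering and splits each cluster until it looks pure. If some cut of the tree has $K$ nearly pure clusters, it meets its targets on the kept and discarded data to within $\varepsilon$ after $\tilde O(K/\varepsilon^2)$ queries.

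That work raises two questions. First, real curation involves several criteria. Its own prompt combines language, knowledge and safety into one number, and it proposes diversity constraints as a next step. What do further criteria cost? Second, its experimental comparison with classifier-based filtering was not conclusive. When is adaptive querying actually better than labeling a uniform sample?

Earlier theory does not answer these questions. Dasgupta and Hsu (2008) introduced hierarchical sampling and matched the error of a good pruning up to a constant factor. Kpotufe et al. (2015) analyzed such procedures under low-noise conditions, and Vitale et al. (2019) studied pairwise queries. Hou et al. (2026) use cluster sampling for LLM filters in databases. For nested groups, Deng and Hsu (2024) obtain square-root rates by overriding a parent's predictor only when the improvement is significant. Sun et al. (2026) obtain faster multi-group rates under a Bernstein condition. Casacuberta and Hardt (2026) allocate treatments over $K$ known strata with $\tilde O(K/\varepsilon)$ samples when the effects are regularly spread. In our problem the clusters are unknown, and only their averages are constrained.

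We answer both questions with one geometric quantity. Take a blend of acceptable clusters whose average is within $w$ of one region, and ask how cheaply it can be repaired by removing material. The worst repair cost, evaluated at $w=\sqrt{K/n}$, bounds the error of our algorithm up to logarithms and an additive $n^{-1/2}$ (Theorem 3.4). For interior regions it also bounds the worst-case error of every algorithm from below (Theorem 4.2). Removing mass $t$ costs $wt$ with adaptive queries and $w\sqrt t$ with a uniform sample.

The table lists the optimal numbers of queries for size-weighted error $\varepsilon$. The regions are fixed, $\varepsilon$ is small, $K\ge1/\varepsilon$, and factors polylogarithmic in $K/\varepsilon$ are omitted.

| Criteria (Section 5) | Adaptive | Uniform sample |
|---|---|---|
| One score with any number of tiers, or topic tags | $K/\varepsilon$ | $K/\varepsilon^{4/3}$ |
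| Two interior balls in dimension at least 2 | $K/\varepsilon^{4/3}$ | $K/\varepsilon^{8/5}$ |
| A planar family with boundary $y=-x^r$, $r>1$ | $K/\varepsilon^{2r/(r+1)}$ | $K/\varepsilon^{4r/(2r+1)}$ |
| Quality, plus a second threshold on the kept data | $K/\varepsilon^2$ | $K/\varepsilon^2$ |

So the rate of TBDFiltering cannot be improved once a single safety requirement or topic quota is added. In the other three rows it can be improved polynomially, and adaptive queries beat every method that uses a uniform sample.

The difficulty is that a nearly acceptable node may be a cluster of the hidden cut, or a blend of such clusters. In the first case its descendants are arbitrary. In the second they may have to be separated. Our algorithm never decides between the two. On the way down the tree, it modifies the objective so that moving a document out of the default pile carries a surcharge. On the way up, it tests the proposed moves, and the surcharge pays for the error of the test.

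Describing minimax rates by a modulus is an idea of Donoho and Liu (1991). Curvature is also known to accelerate online learning (Huang et al., 2017). Our reduction from constraints to linear costs is standard Lagrangian duality, as in Agarwal et al. (2018).

## 2 Problem Formulation

The corpus $\mathcal X$ has $N$ documents. A query to $x$ returns a label $f(x)\in Y$. Here $Y$ is a finite subset of the unit ball of $\mathbb R^d$ whose convex hull has nonempty interior. For $S\subseteq\mathcal X$, let $m(S)=|S|/N$, and let $\bar f(S)$ be the average label.

The criteria are $L\ge2$ pairwise disjoint compact convex *regions* $A_1,\dots,A_L\subseteq\operatorname{conv}Y$ with nonempty interiors. Let $\gamma>0$ be the least distance between two of them. The output is a partition of $\mathcal X$ into *piles* $\mathcal X_1,\dots,\mathcal X_L$, with error
$$
\sum_j m(\mathcal X_j)\operatorname{dist}\big(\bar f(\mathcal X_j),A_j\big).
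$$

Busa-Fekete et al. consider $A_1=[0,\alpha]$ and $A_2=[1-\beta,1]$, and bound the two distances without weights. The two notions agree up to constants when every pile holds a constant share of the corpus. Our lower bounds apply to both.

We are given a tree whose leaves are the documents and whose other nodes have at least two children. We identify a node with its set of documents. A *cut* is a set of nodes that partitions $\mathcal X$.

**Assumption 2.1.** There is a cut with at most $K$ nodes, called *cells*, each of which has its average label in $A_1\cup\dots\cup A_L$.

By convexity, the cells give a partition with zero error. The algorithm knows the tree and the regions, but neither the cut nor $K$.

We treat two query models together. In the *adaptive* model, denoted $\kappa=1$, the algorithm chooses its $n$ queries sequentially. In the *passive* model, denoted $\kappa=1/2$, it receives the labels of $n$ independent uniform documents. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $Y$ and the regions.

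**The repair modulus.** For a finite measure $\nu$ with mass $|\nu|$ and mean $\bar\nu$, define its *violation* of region $k$ by
$$
V_k(\nu)=|\nu|\operatorname{dist}(\bar\nu,A_k)=\max_{\|\theta\|\le1}\int\ell_{k,\theta}\,d\nu,
\qquad
\ell_{k,\theta}(y)=\theta\cdot y-\max_{a\in A_k}\theta\cdot a. \tag{1}
$$
We set $V_k(0)=0$. The function $V_k$ is subadditive and positively homogeneous. A *mixture* is a finitely supported measure on $\bigcup_jA_j$ of mass at most one. Define
$$
\omega_\kappa(w)=\max_k\ \sup_{\substack{\nu\text{ a mixture}\\V_k(\nu)\le w}}\ \min_{0\le\nu'\le\nu}\Big\{V_k(\nu-\nu')+w|\nu'|^\kappa\Big\}.
$$
We call the inner minimum the *repair cost* of $\nu$. The modulus is nondecreasing, and
$$
\omega_\kappa(w)\le w,\qquad
\omega_\kappa(tw)\le t^2\omega_\kappa(w)\ \ (t\ge1),\qquad
\omega_\kappa(w)\ge cw^{1+\kappa}\ \ (w\le1). \tag{2}
$$
For the first inequality, remove nothing. For the second, scale up an optimal repair of $\nu/t$. For the third, take an atom of mass $w/2$ in a region other than $A_k$. Any repair either removes mass at least $w/4$ or leaves violation at least $\gamma w/4$.

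Below, "minimax" refers to the minimax theorem for continuous concave–convex functions on compact convex sets (Sion, 1958).

## 3 Algorithm and Theoretical Analysis

We first work with linear costs. A *sorting* $\pi$ assigns each document $x$ a probability vector $(\pi_j(x))_j$ over the piles. A *price system* $\ell=(\ell_1,\dots,\ell_L)$ consists of affine functions with $\ell_j\le0$ on $A_j$. Its *slope* is $\max_j\|\nabla\ell_j\|$. The cost of $\pi$ on $S$ is
$$
\ell(\pi;S)=\frac1N\sum_{x\in S}\sum_j\pi_j(x)\,\ell_j(f(x)).
$$
A cell placed in its own pile has cost at most zero under *every* price system. This leaves us free to change prices during the recursion.

Given a pile $k$ and $s\in[0,1]^L$, to *redirect* a sorting is to move a fraction $1-s_j$ of each document's weight on pile $j$ to pile $k$.

Fix an integer $R\ge5$ with $2^R\le N$. A node has *level* $i$ if its mass lies in $(2^{-i-1},2^{-i}]$. At most one child of a node has the same level as that node. Following such children from $v$ gives a path, the *chain* of $v$, which starts at $v$. The remaining children of chain nodes are its *side nodes*. If $v$ has level below $R$, its side nodes partition it and have strictly larger levels.

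> **Algorithm 1: Solve$(v,\ell)$.** Let $i$ be the level of $v$. Put $\eta=2^{(i-R)/2}$, $W=2R\eta$ and $\Omega=\omega_\kappa(W)$.
>
> 1. If $i\ge R$, put $v$ in pile 1 and return.
> 2. Estimate the averages of all chain nodes to within $\eta$. Let $S$ be the first chain node whose estimate is within $\eta$ of some region $A_k$. If there is none, let $S=\emptyset$.
> 3. Call Solve$(u,\ell)$ on every side node $u$ outside $S$. If $S=\emptyset$, return.
> 4. If $\Omega>\eta$, put $S$ in pile $k$ and return.
> 5. Obtain $s$ and $\ell'$ from Lemma 3.1. Call Solve$(u,\ell')$ on every side node $u$ inside $S$. This gives a sorting $\sigma$ of $S$.
> 6. Form the following *candidates*: $\sigma$ itself and, for each chain node $v'\subseteq S$ and pile $j$, the sorting $\sigma$ with all of $v'$ reassigned to pile $j$. Redirect every candidate.
> 7. For each redirected candidate $\pi$, let $t(\pi)$ be the share of $S$ outside pile $k$. Estimate $\ell(\pi;S)/m(S)-\ell_k(\bar f(S))$. Sort $S$ by the $\pi$ that minimizes this estimate plus $\frac W2t(\pi)^\kappa$.

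The first lemma is the central step. It absorbs the surcharge on moved documents into a new price system, at a loss given by the modulus.

**Lemma 3.1.** Let $\ell$ be a price system of slope at most 2. Fix $k$ and $W>0$, and let $\Omega=\omega_\kappa(W)$. There exist $s\in[0,1]^L$ and a price system $\ell'$, whose slope exceeds that of $\ell$ by at most $2\Omega/W$, with the following property. If $\operatorname{dist}(\bar f(S),A_k)\le W$, and $\pi$ is the redirection of any sorting $\sigma$ of $S$, then
$$
\ell(\pi;S)+m(S)\,W\,t(\pi)^\kappa\le\ell'(\sigma;S)+3\Omega\,m(S).
$$

*Proof.* Put $t_0=(\Omega/W)^{1/\kappa}$ and $\lambda=\Omega/t_0$. Since $Wt^\kappa=\Omega(t/t_0)^\kappa$, we have $\lambda t\le Wt^\kappa$ for $t\le t_0$, and $Wt^\kappa\le\Omega+\lambda t$ for all $t\ge0$.

Let $\nu$ be a mixture with $V_k(\nu)\le W$. Its optimal repair $\nu'$ has mass at most $t_0$, so
$$
\int\min(\ell_k,\lambda)\,d\nu\le2V_k(\nu-\nu')+\lambda|\nu'|\le2\Omega.
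$$
If $V_k(\nu)>W$, apply this to $(W/V_k(\nu))\nu$. Hence every mixture of mass one satisfies
$$
\int\min(\ell_k,\lambda)\,d\nu\le G(\bar\nu),\qquad
G(y)=2\Omega\max\{1,\operatorname{dist}(y,A_k)/W\}.
$$
It follows that the convex hull of $\{(q,z):q\in\bigcup_jA_j,\ z\le\min(\ell_k(q),\lambda)\}$ misses the open convex set $\{(y,z):z>G(y)\}$. A separating hyperplane cannot be vertical, because $G$ is finite everywhere. So there is an affine $g$ with
$$
\min(\ell_k,\lambda)\le g\ \text{ on }\textstyle\bigcup_jA_j,\qquad g\le G\ \text{ on }\mathbb R^d.
$$
The second inequality forces $\|\nabla g\|\le2\Omega/W$.

By minimax over $A_j\times[0,1]$, there is $s_j\in[0,1]$ with $(1-s_j)\ell_k+s_j\lambda\le g$ on $A_j$. Define
$$
\ell'_j=(1-s_j)\ell_k+s_j(\ell_j+\lambda)-g.
$$
This is a price system with the claimed slope. Summing over $S$ gives
$$
\ell'(\sigma;S)\ge\ell(\pi;S)+m(S)\big(\lambda t(\pi)-g(\bar f(S))\big).
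$$
Finally, $\lambda t(\pi)\ge Wt(\pi)^\kappa-\Omega$ and $g(\bar f(S))\le2\Omega$. ∎

The next lemma supplies the estimates. It explains the exponent $\kappa$: adaptive queries can be concentrated on the documents being moved.

**Lemma 3.2.** Let $S$ be an ordered set of documents and let $0<\eta\le1$. Let $b:S\to[0,1]$ be known. Let $|\psi|\le b$, where $\psi(x)$ is computed from one query to $x$. For a prefix $P$, put $t(P)=|S|^{-1}\sum_{x\in P}b(x)$. With probability $1-\delta'$, all the sums $|S|^{-1}\sum_{x\in P}\psi(x)$ can be estimated to within $\eta\,t(P)^\kappa+\eta^2$, using
$$
O\big(\eta^{-2}\log^2(2/\eta)\log(2/(\eta\delta'))\big)
$$
queries. For $\kappa=1/2$, the queries are uniform draws from $S$.

*Proof.* For each multiple of $\eta^2/2$, take the shortest prefix whose $t$-value reaches it. There are $O(\eta^{-2})$ such prefixes. Every prefix contains one of them whose $t$-value is smaller by less than $\eta^2/2$. It therefore suffices to obtain accuracy $\eta\,t(P)^\kappa+\eta^2/2$ on these and take a union bound.

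For $\kappa=1/2$, draw $x$ uniformly. The variable $\psi(x)\mathbf 1[x\in P]$ is bounded by 1 and has variance at most $t(P)$. Bernstein's inequality gives the claim.

For $\kappa=1$, we may assume $b\not\equiv0$. Let $t_x$ be the $t$-value of the prefix ending at $x$. Draw $x$ with probability $b(x)/(Z|S|(\eta^2+t_x))$. Comparison with an integral shows that the normalizer satisfies $Z\le\log(1+\eta^{-2})$. The estimator $Z(\eta^2+t_x)\mathbf 1[x\in P]\,\psi(x)/b(x)$ is unbiased and is bounded by $Z(\eta^2+t(P))$. Hoeffding's inequality gives accuracy $\frac\eta2(\eta^2+t(P))$. ∎

In step 2, order $v$ so that the chain nodes are prefixes. Apply the uniform version of the lemma to each coordinate of $f$, with $b=1$ and precision $\eta/(4\sqrt d)$. Each chain node holds at least half of $v$, so its average is estimated to within $\eta$.

For step 7, suppose the slope of $\ell$ is at most 2. The quantity to estimate is
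$$
\frac1{|S|}\sum_{x\in S}\sum_{j\ne k}\pi_j(x)\,(\ell_j-\ell_k)(f(x)),
$$
and its constant terms are known. On $S\setminus v'$, the candidate agrees with the redirection $\pi^\circ$ of $\sigma$. Order $S$ so that the sets $S\setminus v'$ are prefixes. Apply Lemma 3.2 with precision $\eta/4$ to
$$
b=1-\pi_k^\circ,\qquad\psi=\tfrac14\sum_j\pi_j^\circ\,(\nabla\ell_j-\nabla\ell_k)\cdot f.
$$
On $v'$ the candidate is constant, and the average from step 2 adds error at most $4\eta\,t(\pi)$. The total error is at most
$$
5\eta\,t(\pi)^\kappa+\eta^2\le\tfrac W2\,t(\pi)^\kappa+\eta^2. \tag{3}
$$

**Proposition 3.3.** Suppose Assumption 2.1 holds, $\ell$ has slope at most 1, and all estimates have the stated accuracy. Put $w=\sqrt{K2^{-R}}$. Then Solve$(\mathcal X,\ell)$ returns a sorting of cost at most
$$
E=16R^3\omega_\kappa(w)+(2R+4)w^2.
$$

*Proof.* Step 5 is reached only when $\Omega\le\eta$, so it raises the slope by at most $1/R$. Along any branch of the recursion this happens at most once per level. All slopes are therefore at most 2.

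Call a node *upper* if it is a union of cells. The children of an upper node that is not a cell are upper. Give each call on an upper node $v$ a *charge*. The charge is $4m(v)$ if the level is at least $R$, and $m(v)(4\Omega+2\eta^2)$ otherwise.

We claim that the cost of such a call, under its own price system, is at most its charge plus the charges of the calls on upper nodes below it. At levels at least $R$, this holds because $\ell_1(y)\le2\operatorname{dist}(y,A_1)\le4$.

At smaller levels we use induction. The chain nodes before $S$ have averages outside all regions, so they are not cells. Hence the side nodes outside $S$ are upper, and induction applies to them. If $S\ne\emptyset$, then $S$ is upper too, and $\operatorname{dist}(\bar f(S),A_k)\le2\eta\le W$. If step 4 applies, the cost on $S$ is at most $4\eta\,m(S)\le4\Omega\,m(S)$.

Otherwise, there are two cases.

- Some chain node $v'\subseteq S$ is a cell, with average in $A_j$. Take the candidate that puts $v'$ in pile $j$. The $\ell'$-cost of $v'$ is at most zero, and all side nodes in $S\setminus v'$ are upper.
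- No chain node is a cell. Take the candidate $\sigma$. All side nodes are upper.

In both cases, induction bounds the $\ell'$-cost of this candidate by the charges of the recursive calls inside $S$. Let $\pi$ be its redirection. By (3), the sorting $\hat\pi$ selected in step 7 satisfies
$$
\ell(\hat\pi;S)\le\ell(\pi;S)+m(S)\big(Wt(\pi)^\kappa+2\eta^2\big).
$$
By Lemma 3.1, this exceeds those charges by at most $m(S)(3\Omega+2\eta^2)$. The claim follows.

It remains to add the charges. The charged nodes of a level $i<R$ are disjoint, and each contains a cell. Their total mass is at most $\min(1,K2^{-i})=\min(1,w^2/\eta^2)$. By monotonicity and (2),
$$
\min(1,w^2/\eta^2)\,\omega_\kappa(2R\eta)\le\omega_\kappa(2Rw)\le4R^2\omega_\kappa(w).
$$
Each such level thus contributes at most $16R^2\omega_\kappa(w)+2w^2$. There are at most $K$ charged nodes of level at least $R$, and they contribute at most $4w^2$. ∎

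**Theorem 3.4.** In each query model there is an algorithm with the following guarantee. It is given $n$ and $\delta\le1/2$, but not $K$, and it uses at most $n$ queries. On every tree and labeling that satisfy Assumption 2.1 with $K\le n$, with probability at least $1-\delta$ it returns a partition with error at most
$$
C\log^8(n/\delta)\Big(\omega_\kappa\big(\sqrt{K/n}\big)+n^{-1/2}\Big).
$$

*Proof.* Put $\Lambda=\log(n/\delta)$. Let $R$ be the largest integer with $C_02^R\Lambda^5\le n$, for a large constant $C_0$. If $R<5$, the bound is trivial, since the error never exceeds 2. If $N<2^R$, then $n$ uniform draws reveal every label with probability $1-\delta$, and we return a partition with zero error. Assume that neither case occurs.

*From prices to piles.* Let $U_1$ be the product of $L$ unit balls of $\mathbb R^d$. For $\theta\in U_1$, let $\Phi(\pi,\theta)$ be the cost of $\pi$ on $\mathcal X$ under the price system $(\ell_{j,\theta_j})_j$. It is linear in $\pi$ and concave in $\theta$. By (1), the error of $\pi$ is $\max_\theta\Phi(\pi,\theta)$.

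We use the center-of-gravity method with accuracy $a=2^{-R/2}$. In round $t$, run Solve at the centroid $\theta^t$ of $U_t$ to obtain $\pi^t$. Estimate the label sums of its piles from $O(2^R\Lambda)$ fresh uniform draws. The pile masses are known, so this gives a concave function $\hat\Phi(\pi^t,\cdot)$ within $a$ of $\Phi(\pi^t,\cdot)$. Set
$$
U_{t+1}=\{\theta\in U_t:\hat\Phi(\pi^t,\theta)>\hat\Phi(\pi^t,\theta^t)\}.
$$
This set is convex and omits $\theta^t$. A halfspace whose boundary contains the centroid of a convex body holds at most $1-1/e$ of its volume (Grünbaum, 1960). After $O(R)$ rounds, the remaining volume is therefore below $a^{dL}\operatorname{vol}(U_1)$, and we stop.

Fix any $\theta^*\in U_1$. The set $(1-a)\theta^*+aU_1$ has volume $a^{dL}\operatorname{vol}(U_1)$, so it contains a point $\theta$ removed in some round $t$. By Proposition 3.3,
$$
\Phi(\pi^t,\theta^*)\le\Phi(\pi^t,\theta)+4a\le\Phi(\pi^t,\theta^t)+6a\le E+6a.
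$$
By minimax, some convex combination of the $\pi^t$ has error at most $E+6a$. The combination with the smallest estimated error has error at most $E+8a$.

Assign each document independently according to this combination. By Hoeffding's inequality and (1), the error grows by $O(\sqrt{\Lambda/N})=O(a\sqrt\Lambda)$. Since $2^{-R}=O(\Lambda^5/n)$, the inequalities (2) give the stated bound.

*Queries.* Give each estimate failure probability $\delta/n^2$. A call at level $i<R$ uses $O(2^{R-i}\Lambda^3)$ queries, and each run makes at most $2^{i+1}$ such calls. Over $R$ levels and $O(R)$ runs, the total is $O(2^R\Lambda^5)\le n$.

In the passive model, reserve a separate batch of $O(2^R\Lambda^3)$ uniform draws for each run, each level, and each of steps 2 and 7. A set sampled at level $i$ has mass above $2^{-i-1}$. By the Chernoff bound, it receives enough draws from its batch, except with probability $\delta/n^2$. The set and the function being estimated are determined by the other batches, so Lemma 3.2 applies. A union bound finishes the proof. ∎

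When $n\le K^2$, (2) gives $n^{-1/2}\le K/n\le C\omega_\kappa(\sqrt{K/n})$, so the second term can be dropped.

## 4 A Matching Lower Bound

We turn a mixture that is costly to repair into a hard corpus. Fix $\kappa$ and a small $w>0$, and write $\Omega=\omega_\kappa(w)$ and $H=\log(1/w)$.

A *witness* consists of an index $k$, a mixture $\nu$, a point $p\in A_k$, an affine function $\ell$, and positive numbers $F\le1$, $D\le2w$ and $\tau$. We require that $\|\nabla\ell\|\le1$, that $\ell\le0$ on $A_k$, that $\ell(p)=0$, and that:

- **(W1)** $\nu$ has mass at most $F$ outside $A_k$, and $V_k(\nu)\le D$.
- **(W2)** $\int\ell\,d(\nu-\nu')\ge D/2$ whenever $0\le\nu'\le\nu$ and $|\nu'|\le\tau$.
- **(W3)** $wF^\kappa\ge c\Omega$, $\ D\ge c\Omega/H$, and $\tau\ge cF/H$.

**Lemma 4.1.** A witness exists for every sufficiently small $w$.

*Proof.* Start with $k$ and $\nu$ such that $V_k(\nu)\le w$ and the repair cost is at least $\Omega/2$. By (2), there is an integer $J=O(H)$ with $w2^{-\kappa J}<\Omega/4$. Put $\zeta=\Omega/(4J)$, and let $F$ denote the current mass outside $A_k$.

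Suppose some $\nu'\le\nu$ has $|\nu'|\le F/2$ and $V_k(\nu-\nu')\le\zeta$. Replace the part $\nu-\nu'$ by an atom of equal mass, placed at the point of $A_k$ nearest to its mean. This at least halves $F$. Any fraction of the new atom differs in first moment by at most $\zeta$ from the same fraction of $\nu-\nu'$. So the violation rises by at most $\zeta$, and the repair cost falls by at most $\zeta$.

Repeat this while possible. Removing everything outside $A_k$ shows that the repair cost is at most $wF^\kappa$. After $J$ steps it would be both at least $\Omega/4$ and below $\Omega/4$, so the process stops earlier. At the end, $wF^\kappa\ge\Omega/4$ and $V_k(\nu)\le2w$.

Let $\varphi(t)$ be the least violation left after removing mass at most $t$. Then $\varphi(0)\le2w$ and $\varphi(F/2)>\zeta$. Divide $[0,F/2]$ into $\lceil\log_2(2w/\zeta)\rceil=O(H)$ intervals of equal length $\tau$. On one of them, $\varphi(t+\tau)\ge\varphi(t)/2$.

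Put $D=\varphi(t)$, and replace $\nu$ by the remainder that attains this value. Now (W1) and (W3) hold, and every removal of mass at most $\tau$ leaves violation at least $D/2$. By (1) and minimax, a single $\ell=\ell_{k,\theta}$ satisfies (W2). Let $p$ maximize $\theta\cdot y$ over $A_k$. ∎

**Theorem 4.2.** Suppose the regions lie in the interior of $\operatorname{conv}Y$. More generally, it is enough that for all small $w$ there is a witness whose atoms and point $p$ lie in a fixed compact subset of that interior. Let $n\ge K\ge C\log^2(2n/K)$.

In each query model there is a tree of depth three with the following property. For every algorithm that uses $n$ queries, there is a labeling satisfying Assumption 2.1 on which, with probability at least $1/2$, the error is at least
$$
\frac{c\,\omega_\kappa\big(\sqrt{K/n}\big)}{\log^4(2n/K)}.
$$

*Proof.* Put $\Lambda=\log(2n/K)$ and $w=\sqrt{K/n}/(C_1\Lambda)$, for a large constant $C_1$. We may assume $K\ge(C_1\Lambda)^2$. Take a witness at scale $w$.

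*Step 1: dilution.* Put
$$
\rho=\frac\gamma{400}\min\{wF^{\kappa-1},\,D/F\}.
$$
Then $D=O(\rho)$. By (W3) and (2), $\rho=O(\sqrt w)$, so we may assume $\rho\le\gamma/2$.

Multiply $\nu,F,D,\tau$ by a small constant, keeping $\rho$ fixed. Add an atom at $p$ to make $\nu$ a probability measure. Properties (W1)–(W3) persist, with a smaller $c$. With $F'=4F/\gamma$, we obtain
$$
F'\le\tfrac14,\qquad F'\rho\le D/100,\qquad D\le\rho/6,\qquad\min(D,\rho\tau)\ge c\Omega/H^2. \tag{4}
$$
Also, $\rho\le w$ if $\kappa=1$, and $F\rho^2\le w^2$ if $\kappa=1/2$.

*Step 2: making every other pile costly.* Consider decompositions $\nu=\nu_1+\dots+\nu_L$ in which $\nu_k$ is supported on $A_k$, and $V_j(\nu_j)\le\rho|\nu_j|$ for $j\ne k$. They form a compact set, which contains the decomposition by regions. Choose one that minimizes $|\nu_k|$. Let $p_j$ be the mass of $\nu_j$, and let $q_j$ be its mean when $p_j>0$.

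For $j\ne k$, we have $\gamma p_j/2\le V_k(\nu_j)\le2\nu_j(\mathbb R^d\setminus A_k)$. Hence $\sum_{j\ne k}p_j\le F'$ and $p_k\ge3/4$.

Let $P$ be the convex hull of the $q_j$. We claim that $\operatorname{dist}(P,A_j)\ge\rho$ for every $j\ne k$. Otherwise some convex combination $\sum_ix_iq_i$ is at distance less than $\rho$ from $A_j$. By a small perturbation, we may take $x_k>0$. Move a small multiple of $\sum_ix_i\nu_i/p_i$ into part $j$. The other parts keep their means, and part $j$ stays admissible by convexity. But $|\nu_k|$ decreases, which is a contradiction.

By separation, for each $j\ne k$ there is an affine $\ell_j$ with $\|\nabla\ell_j\|\le1$, $\ell_j\le0$ on $A_j$, and $\ell_j\ge\rho$ on $P$.

*Step 3: the corpus.* The root has $B=\lfloor K/L\rfloor$ equal children, called *blocks*. Each block has one child, called *group* $j$, for every $j$ with $p_j>0$. This group holds a share $p_j$ of the block, and its children are documents.

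For $j\ne k$, let $a_j$ be the vector from $q_j$ to its nearest point in $A_j$, so that $\|a_j\|\le\rho$. Define $a_k$ by
$$
p_ka_k=\operatorname{proj}_{A_k}(\bar\nu)-\bar\nu+15\sum_{j\ne k}p_ja_j.
$$
By (4), $p_k\|a_k\|\le1.15D$ and $\|a_k\|\le\rho/2$.

Block $i$ receives an independent type $\xi_i$. It equals $1$ with probability $15/16$ and $-15$ otherwise, so $\mathbb E\xi_i=0$. The groups have the following expected labels.

| Type | Group $j\ne k$ | Group $k$ |
|---|---|---|
| $\xi_i=1$ | $q_j+a_j$ | $q_k$ |
| $\xi_i=-15$ | $q_j-15a_j$ | $q_k+a_k$ |

In the first case, every group has its expected label in its own region. In the second, the whole block has its expected average in $A_k$.

Given the types, draw the labels independently from the exponential family on $Y$ with these means. All the means lie in a fixed compact subset of the interior of $\operatorname{conv}Y$. There, the Kullback–Leibler divergence between the laws with means $y$ and $y'$ is $O(\|y-y'\|^2)$.

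*Step 4: the error.* First compute the error with each label replaced by its expectation given the types. Let $T$ be the share of the corpus that the algorithm puts outside pile $k$. Since $B$ is large, with probability at least $0.9$ at most $B/8$ blocks have type $-15$. Assume this holds.

Suppose $T\le\tau$. If all labels in group $j$ were $q_j$, then (W2) would give pile $k$ an $\ell$-cost of at least $D/2$. The displacements in the table lower this by at most $15F'\rho+1.15D/8\le0.3D$. The error is therefore at least $D/5$.

Suppose $T>\tau$. A document of group $k$ placed in pile $j\ne k$ has $\ell_j$-value at least $\rho/2$. A document of group $g\ne k$ in block $i$ has $\ell_j$-value at least $\rho+\xi_i\nabla\ell_j\cdot a_g$. The error is therefore at least
$$
\frac{\rho\tau}2-|Z|,\qquad Z=\frac1B\sum_ib_i\xi_i,
$$
where the coefficients $b_i$ are determined by the output and satisfy $|b_i|\le F'\rho$.

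Let $I$ be the mutual information between the types and the transcript, including the algorithm's randomness. It is at most the average divergence of the transcript from its law when every group $j$ has mean $q_j$. By the chain rule, an adaptive query contributes $O(\rho^2)$, and a uniform query contributes $O(F'\rho^2+D^2)$. In the respective models both are $O(w^2)$, so $I=O(nw^2)$.

For fixed coefficients, $Z$ is centered and subgaussian with parameter $\varsigma=8F'\rho/\sqrt B$. As in Xu and Raginsky (2017), the Donsker–Varadhan inequality gives $\lambda\,\mathbb E|Z|\le I+\log2+\lambda^2\varsigma^2/2$ for all $\lambda>0$. Optimizing $\lambda$ and using (W3),
$$
\mathbb E|Z|\le CF\rho\sqrt{\frac{nw^2+1}K}\le\frac{C\rho\tau H}{C_1\Lambda}.
$$
Since $H=O(\Lambda\log C_1)$, this is at most $\rho\tau/40$ for large $C_1$. By Markov's inequality, $|Z|\le\rho\tau/4$ with probability at least $0.9$. So with probability at least $0.8$, the error is at least $\min(D/5,\rho\tau/4)\ge c\Omega/H^2$.

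*Step 5: actual labels.* Perturb the means so that the groups of type $1$ and the blocks of type $-15$ have their expected averages in the interiors of their regions. The perturbation can be arbitrarily small, so its effect on the estimates above is negligible.

Now let $N\to\infty$, rounding the group sizes. With probability tending to one, these groups and blocks satisfy Assumption 2.1. Given the types and the transcript, the output is fixed and the unqueried labels are independent. The actual error therefore differs from the error of Step 4 by $O(n/N+N^{-1/2})$ in expectation, uniformly over algorithms.

For large $N$, with probability above $3/4$, the assumption holds and the error is at least $c\Omega/H^2$. Averaging yields a fixed labeling as in the statement. Finally, (2) gives $\Omega\ge\omega_\kappa(\sqrt{K/n})/(C_1\Lambda)^2$. ∎

## 5 Results for Concrete Criteria

Suppose $\omega_\kappa(w)\asymp w^e$ and Theorem 4.2 applies. Then, for small $\varepsilon$ and $K\ge1/\varepsilon$, the optimal number of queries is $\tilde\Theta(K/\varepsilon^{2/e})$. We now compute $e$. An invertible affine change of coordinates changes the modulus only by constant factors, so we ignore the normalization of $Y$.

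### 5.1 Does adaptivity help?

**Proposition 5.1.** Suppose $d=1$. Alternatively, suppose the labels are one-hot topic tags, viewed in their affine hull, and $A_j=\{y_j\ge1-\beta\}$ with $0<\beta<1/2$. Then $\omega_\kappa(w)\asymp w^{1+\kappa}$, and Theorem 4.2 applies.

*Proof.* For $d=1$, assume by symmetry that $\bar\nu$ exceeds the upper endpoint $b$ of $A_k$. Removing mass above $b$ lowers $\int(y-b)\,d\nu$ at rate at least $\gamma$. Removing all of it makes the integral nonpositive. Stopping when the integral is zero repairs $\nu$ completely and removes mass at most $w/\gamma$.

For tags, argue in the same way with $\int(1-\beta-y_k)\,d\nu$. Removing mass outside $A_k$ lowers it at rate at least $1-2\beta$. The lower bound on the modulus is in (2).

For a witness, choose $p$ in the relative interior of a threshold facet of $A_k$, and $q$ in another region beyond that facet. Both can be taken in the interior of $\operatorname{conv}Y$. Let $\ell$ be the signed distance to the facet's hyperplane. Take $\nu=(1-F)\delta_p+F\delta_q$ with $F=w/2$, $D=F\ell(q)$ and $\tau=F/2$. ∎

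In the setting of Busa-Fekete et al., a uniform sample is thus worse than adaptive querying by a factor of about $\varepsilon^{-1/3}$. This holds whatever student is fitted to the sample, as long as Assumption 2.1 is all that is known about the labels.

### 5.2 What does a second criterion cost?

Let $Y=\{0,1\}^2$. The first coordinate records quality. The second records safety, or membership in a topic that must be represented in the kept data.

**Proposition 5.2.** Let $0<\alpha<1-\beta<1$ and $0<b<1$. For the regions
$$
A_{\rm disc}=\{y_1\le\alpha\},\qquad A_{\rm keep}=\{y_1\ge1-\beta,\ y_2\ge b\}
$$
in $[0,1]^2$, we have $\omega_\kappa(w)\asymp w$, and Theorem 4.2 applies.

*Proof.* Take $p=(1-\beta/2,\,b)$, $q=(\alpha/2,\,b-w)$, $\ell(y)=b-y_2$ and $F=\beta/2$. The mixture $(1-F)\delta_p+F\delta_q$ violates $A_{\rm keep}$ by exactly $D=Fw$. Removing mass at most $\tau=F/2$ leaves $\int\ell\ge D/2$. So the repair cost is at least $cw$, and these data form an interior witness. The upper bound is in (2). ∎

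### 5.3 Why does curvature help?

**Proposition 5.3.** For two balls in dimension $d\ge2$, $\omega_\kappa(w)\asymp w^{1+\kappa/2}$. For every $r>1$, the planar regions
$$
A_1=\{x\ge0,\ y\ge-1,\ y+x^r\le0\},\qquad
A_2=\operatorname{conv}\{(3,0),(3,1),(4,1)\}
$$
have $\omega_\kappa(w)\asymp w^{1+\kappa/r}$.

*Proof.* Put $r=2$ for balls. Merging the atoms within a region preserves the violation and can only raise the repair cost. So consider a mixture of mass $M$ on two points, $p\in A_k$ and $q$ in the other region.

Let $z$ be the last point of the segment $[p,q]$ that lies in $A_k$. If the violation is positive, the mean is $z+t(q-z)$ for some $t\in(0,1]$. Removing mass $Mt$ at $q$ then leaves no violation. We check that the mean is at distance at least $ct^r$ from $A_k$.

- If $A_k$ is a ball, then $q-z$ has a nonnegative outward component at $z$. The squared distance to the center grows by at least $\gamma^2t^2$.
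- In the planar example with $k=1$, the point $z$ lies on the curve $y+x^r=0$. From $z$ to the mean, $y$ does not decrease and $x$ grows by at least $2t$. So the locally Lipschitz function $y+x^r$ reaches at least $(2t)^r$.
- In the planar example with $k=2$, the compact set $A_1$ misses all three edge lines of the triangle. The distance is therefore at least $ct$.

Thus $Mt^r=O(w)$. Since $M\le1$, we get $Mt=O(w^{1/r})$, which proves the upper bound.

For the lower bound, use $(1-F)\delta_p+F\delta_q$ with $F=cw^{1/r}$. In the planar example, take $p=(0,0)$, $q=(3,F^{r-1})$ and $\ell=y$. For balls, take a hyperplane tangent to $A_1$ at a point $p$ and passing through the center of $A_2$. Let $\ell$ be the signed distance to it, nonpositive on $A_1$, and let $q$ be that center shifted by $F\nabla\ell$.

In both cases $\ell(p)=0$ and $\ell(q)=F^{r-1}$. The violation of $A_1$ is $O(F^r)$, hence at most $w$ for small $c$. A repair either removes mass at least $F/2$ or leaves violation at least $F^r/2$. Its cost is therefore at least $cw^{1+\kappa/r}$. ∎

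### 5.4 Which rates can linear criteria have?

**Proposition 5.4.** If all regions are polytopes, then either $\omega_\kappa(w)\asymp w^{1+\kappa}$ for both values of $\kappa$, or $\omega_\kappa(w)\asymp w$ for both.

*Proof.* One atom per region suffices in the definition of $\omega_1$. So $\omega_1$ is semialgebraic, by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at zero to a multiple of a power (Bochnak et al., 1998). By (2), $\omega_1(w)\asymp w^a$ with $1\le a\le2$.

If $a=1$, use $\omega_1\le\omega_{1/2}\le w$. If $a=2$, optimal repairs remove mass $O(w)$ and leave violation $O(w^2)$, so $\omega_{1/2}(w)\asymp w^{3/2}$. It remains to exclude $1<a<2$.

We use Hoffman's (1952) bound. For a feasible linear system with a fixed matrix, the distance from a point to the solution set is at most a constant times its largest constraint violation. The constant does not depend on the right-hand side.

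Take a witness for $\kappa=1$. Write $A_k=\{y:e_i(y)\le0\text{ for all }i\}$ with finitely many affine $e_i$, including the constant $-1$. Hoffman's bound gives $V_k(\mu)\asymp\max_i(\int e_i\,d\mu)_+$ for all measures $\mu$.

Let $z\in\mathbb R^{d+1}$ record the mass and first moment of the part of $\nu$ in $A_k$. Write $e_i(z)$ for the integral of $e_i$ over that part, which is linear in $z$. Any portion of $\nu$ outside $A_k$ has integrals bounded by $C_0F$ in absolute value. Consider the system
$$
e_i(z')=e_i(z)\ \text{ if }e_i(z)\ge-C_0F,\qquad e_i(z')\le-C_0F\ \text{ otherwise}.
$$
It is solved by $z$, its right-hand sides are $O(F)$, and only finitely many matrices can arise. Hoffman's bound at the origin gives a solution $z'$ of norm $O(F)$. Since all $e_i(z')\le0$, this solution is zero or represents an atom in $A_k$.

Replace the part of $\nu$ in $A_k$ by this atom. The quantity $\max_i(\int e_i)_+$ is unchanged, and it remains unchanged after any removal of mass outside $A_k$. Removing mass inside $A_k$ never lowers the violation, by subadditivity.

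The new measure has mass $O(F)$, so dividing it by $CF$ gives a mixture. Its violation is at most some $s\asymp D/F$. By (W2) and (W3), removing mass at most $c/H$ leaves violation at least $cs$. Hence $\omega_1(s)\ge cs/H$.

On the other hand, (W3) gives $s=O(w^2/\Omega)=O(w^{2-a})$, which tends to zero. Therefore
$$
\frac c{\log(1/w)}\le\frac{\omega_1(s)}s=O\big(w^{(2-a)(a-1)}\big),
$$
which fails as $w\to0$. ∎

## 6 Conclusion and Open Problems

For disjoint interior convex criteria, large $K$ and $K\le n\le K^2$, the optimal size-weighted error of tree-based filtering is $\omega_\kappa(\sqrt{K/n})$ up to logarithms. It depends on the geometry of the criteria, and trees of depth three already attain the worst case. For interior polytopes, adaptive queries give a polynomial gain over a uniform sample exactly when the $K/\varepsilon^2$ rate can be beaten polynomially.

We have counted queries only, and have not optimized running time or logarithmic factors. Three questions remain open: the exact rate when $n>K^2$, a general lower bound for regions that touch the boundary of the score range, and the general cost of unweighted guarantees for very small piles.
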